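\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{indentfirst}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\hB}{\hat{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wbox}{\hfill$\square$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{The Exact Smoothness of the Alternating Projection Lift for High-dimensional Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}
\noindent {\bf Abstract:}
Bayesian optimization in an estimated $d$-dimensional subspace must lift each proposed point back into a $D$-dimensional box. The MAVE-BO algorithm does this by alternating projections. We determine how smooth the resulting lift is. It is Lipschitz and lies in the Sobolev space $H^s$ for every $s<3/2$, but not in $H^{3/2}$ unless it is linear, and it can fail to have directional derivatives. Hence, for a nonlinear lift, the lifted objective is guaranteed to lie in the Mat\'ern-$\nu$ space exactly when $2\nu+d<3$. The main step is a general theorem: alternating projections between two polyhedra change faces a bounded number of times. The bound is independent of the starting point and the right-hand sides, and needs no nondegeneracy condition. We also show that, away from the boundary, the worst modulus of continuity of the lift over all subspaces has order $\tau\sqrt{\log(1/\tau)}$, compared with $\sqrt{\tau}$ for the nearest-point lift.

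\vspace{9pt}
\noindent {\it Key words and phrases:}
Active set identification, alternating projections, high-dimensional BO, Mat\'ern kernel, zonotope.
\end{quotation}

\section{Introduction}

Bayesian optimization (BO) searches for the maximum of an expensive function by fitting a Gaussian process to the values observed so far. Its convergence guarantees usually require the function being fitted to belong to the reproducing kernel Hilbert space (RKHS) of the covariance kernel \citep{Bull11}.

In high dimensions the Gaussian process is often built on a low-dimensional subspace. A point $z$ proposed there has to be lifted to a point $x_z$ of the original domain before the objective $f$ can be evaluated. The function that the Gaussian process actually sees is therefore $\hat g(z)=f(x_z)$, whose smoothness depends on the lift as well as on $f$.

\citet{HLC24} estimate the subspace by minimum average variance estimation and call their method MAVE-BO. On a Euclidean ball their lift is linear. Their Lemma 3 shows that $\hat g$ then stays in the RKHS even when the subspace is misestimated, and their regret bound rests on this fact. On a box, their Algorithm 3 defines $x_z$ as the limit of alternating projections between the box and an affine subspace. This limit depends on the whole history of the iteration, and its dependence on $z$ does not appear to have been studied.

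In this paper we ask how smooth the map $z\mapsto x_z$ is, and whether the RKHS lemma survives on the box. We show that the critical Sobolev exponent is exactly $3/2$. It is easy to exhibit a kink, which rules out $H^{3/2}$. The difficulty is to prove that infinitely many projections do no further damage. The $k$-th iterate is piecewise affine in $z$, but the obvious bound on its number of pieces is exponential in $k$, and the limit can have infinitely many pieces.

We overcome this with a theorem about arbitrary pairs of polyhedra. Once the normal vectors of the constraints are fixed, there is a number $N_*$ such that no sequence of alternating projections changes its pair of faces more than $N_*$ times. The face identification results known to us assume nondegeneracy, or leave the degenerate constraints undecided, and their bounds deteriorate near a degenerate instance. Our bound covers every constraint and is uniform. The corresponding statement for three polyhedra is false.

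The paper is arranged as follows. Section 2 defines the lift and recalls some facts on projections. Section 3 reviews earlier work. Section 4 sets up the polyhedral framework, and Section 5 states and proves the main theorems. Section 6 gives sharp bounds that are uniform over all subspaces. Section 7 contains two examples.

\section{Preliminary background}

Let $\|\cdot\|$ denote the Euclidean norm of a vector or the spectral norm of a matrix. Let $a^+=\max(a,0)$, applied to vectors coordinatewise. Let $P_M$ denote the projection onto a nonempty closed convex set $M$. We use freely that $P_M$ is nonexpansive and that
\begin{equation}\label{proj}
\langle p-P_Mp,\,w-P_Mp\rangle\le 0,\qquad
\|P_Mp-w\|^2\le\|p-w\|^2-\|p-P_Mp\|^2
\end{equation}
for $w\in M$. A \emph{projector} is the matrix of an orthogonal projection onto a linear subspace. Let $a\asymp b$ if $a/b$ lies between two positive absolute constants. The constant $C$ may change from line to line.

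\subsection{The alternating projection lift}

Let $\X=[-1,1]^D$ and let $\hB$ be a $D\times d$ matrix with $\hB^T\hB=I_d$. Put
$$Q=I_D-\hB\hB^T,\qquad \Z=\hB^T\X,\qquad \Y_z=\{x\in\R^D:\hB^Tx=z\}.$$
For $z$ in the zonotope $\Z$, the iteration of \citet{HLC24} is
\begin{equation}\label{ap}
u_0=\hB z,\qquad v_k=P_\X u_k,\qquad u_{k+1}=P_{\Y_z}v_k=Qv_k+\hB z .
\end{equation}
Both sequences converge to a point $x_z\in\X\cap\Y_z$ \citep{CG59}, which we call the \emph{lift} of $z$. We write $\hat g(z)=f(x_z)$. In the dimension reduction model $f(x)=g(B^Tx)$ with $B^TB=I_d$, the subspace error is the Frobenius norm $\Delta=\|B^TQ\|_F$.

Let $r_k=\dist(u_k,\X\cap\Y_z)$. The error bound of \citet{Hof52} gives a constant $H\ge1$, depending only on $\hB$, such that
\begin{equation}\label{hoff}
r_k\le H\dist(u_k,\X)\quad\text{for all }k\ge0\text{ and }z\in\Z .
\end{equation}
By (\ref{proj}), $r_{k+1}^2\le r_k^2-\dist(u_k,\X)^2\le(1-H^{-2})r_k^2$, and no projection increases the distance to any point of $\X\cap\Y_z$. Also $r_0\le\sqrt D$, since $u_0=P_{\Y_z}0$. Hence
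\begin{equation}\label{rate}
\|v_k-x_z\|\le\|u_k-x_z\|\le 2r_k\le 2\sqrt D\,e^{-k/(2H^2)} .
\end{equation}

\subsection{Projection onto a polyhedron}

Let $M(c)=\{x:a_j^Tx\le c_j\ (j\in J),\ a_j^Tx=c_j\ (j\in E)\}$, where $J$ and $E$ are finite. An inequality is \emph{tight} at a point if it holds there with equality. If $v\in M(c)$ has tight set $I\subset J$, then $v=P_{M(c)}p$ if and only if
\begin{equation}\label{kkt}
p-v\in\cone\{a_j:j\in I\}+\operatorname{span}\{a_j:j\in E\}.
\end{equation}
This has two standard consequences.

\medskip
\noindent (P1) The map $(p,c)\mapsto P_{M(c)}p$ is continuous and positively homogeneous on the closed convex cone where $M(c)\neq\emptyset$. Indeed, its graph is a finite union of polyhedral cones.

\smallskip
\noindent (P2) The pairs $(p,c)$ whose projection has a given tight set $I$ form a convex set. On this set $P_{M(c)}p=\Pi_Ip+G_Ic$, where $\Pi_I$ is the projector onto $\{a_j:j\in I\cup E\}^\perp$ and $G_I$ is a fixed matrix with $\Pi_IG_I=0$.

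\section{Literature review on lifts and face identification}

Two lines of work are relevant. The first concerns box constraints in linear embeddings. \citet{WHZMD16} clip the embedded point to the box, and \citet{LCRB20} showed by examples that clipping distorts the objective and harms the Gaussian process fit. The closest work is that of \citet{BGR20}, who search over $\Z$ and use the \emph{nearest-point lift}
$$\gamma(z)=P_{\X\cap\Y_z}(\hB z)=P_{\X\cap\Y_z}(0).$$
By (P2), $\gamma$ has finitely many affine pieces. Section 7 shows that $x_z$ need not. Square-root bounds for the projection onto a moving convex set are classical \citep{Dan74}.

The second line concerns the faces visited by projection methods. The projected gradient method identifies the optimal face after finitely many steps if the limit is nondegenerate \citep{CM87,BM88}. \citet{NSH19} bound the identification time in terms of the degeneracy margin. Without nondegeneracy, \citet{FMP18} show that the active set is eventually confined between two extreme sets, which leaves open whether it settles down. A bound on the Sobolev norm has to cover all $z\in\Z$ at once, including degenerate and nearly degenerate points, so these results do not suffice. For continuous piecewise linear differential equations, \citet{CPS06} prove that only finitely many switches occur in a bounded time interval. The nearest analogue of our theorem is the uniform bound on collisions in semi-dispersing billiards of \citet{BFK98}, whose proof also uses induction on the number of walls.

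Our proofs borrow three ideas. \citet{Mes96} proved that products of projections onto finitely many affine subspaces have bounded orbits; see \citet{BT26} for a recent extension. Lemma \ref{lip} applies this to derivatives of orbits. Lemma \ref{conic} combines the monotonicity of a Rayleigh quotient, familiar from homogeneous gradient flows \citep{BB20}, with a length estimate of \L ojasiewicz type \citep{AMA05}. Lemma \ref{self} rests on the known self-contraction of alternating projections \citep{BD22}. We prove the versions that we need.

\section{Methodology}

We study (\ref{ap}) within a class of problems that is closed under deleting an inequality and under turning an inequality into an equation. A \emph{system} consists of finitely many vectors $a_j\in\R^n$, with the indices divided into four sets $J_1,E_1,J_2,E_2$. For a right-hand side $c$, let
$$M_i(c)=\{x:a_j^Tx\le c_j\ (j\in J_i),\ a_j^Tx=c_j\ (j\in E_i)\},\qquad i=1,2.$$
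We always require both polyhedra to be nonempty, but they may be disjoint. An \emph{orbit} is a sequence
$$u_0\in\R^n,\qquad v_k=P_{M_2(c)}u_k,\qquad u_{k+1}=P_{M_1(c)}v_k .$$
Its \emph{pattern} at step $k$ is
$$\sigma_k=\{j\in J_1:a_j^Tu_k=c_j\}\cup\{j\in J_2:a_j^Tv_k=c_j\}.$$
A \emph{switch} is a step $k$ with $\sigma_{k+1}\ne\sigma_k$. An inequality is \emph{frozen} on a set of steps if it belongs to all or to none of their patterns.

Iteration (\ref{ap}) is an orbit with $M_1=\Y_z$ and $M_2=\X$. The system depends only on $\hB$, and $(u_0,c)$ is affine in $z$. By (P2), the points $z$ sharing the patterns $\sigma_0,\dots,\sigma_k$ form a convex cell on which $v_k$ is affine. A uniform bound on the number of switches thus makes the number of cells polynomial in $k$, which can be played against the exponential decay in (\ref{rate}).

To bound the number of switches, we follow the direction
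$$\zeta_k=(u_k,c)/\|(u_k,c)\| .$$
We show that it makes only boundedly many moves of any given size. We then show that, after a suitable reduction, some inequality is frozen between consecutive moves.

\section{Theoretical Analysis}

Section 5.1 recalls the function spaces, Section 5.2 states the results, and Section 5.3 proves them.

\subsection{Reproducing kernel Hilbert spaces and Sobolev spaces}

Let $H^s(\Z)$ consist of the restrictions to $\Z$ of functions in $H^s(\R^d)$. The RKHS on $\Z$ of the Mat\'ern kernel with smoothness $\nu$ consists of the continuous functions in $H^{\nu+d/2}(\Z)$. The RKHS of the squared exponential kernel is contained in every $H^s(\Z)$. See \citet[Chapter 10]{Wen05}.

Since $\Z$ is a convex body, the following facts hold \citep{McL00}. For $0<\theta<1$, the squared norm of $H^{1+\theta}(\Z)$ is equivalent to
\begin{equation}\label{gag}
\|h\|_{H^1}^2+\int_\Z\int_\Z\frac{\|\nabla h(z)-\nabla h(z')\|^2}{\|z-z'\|^{d+2\theta}}\,dz\,dz' ,
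\end{equation}
and for $0<s<s'$,
\begin{equation}\label{interp}
\|h\|_{H^s}\le C\|h\|_{L^2}^{1-s/s'}\|h\|_{H^{s'}}^{s/s'} .
\end{equation}

\subsection{Switching bound and smoothness of the lift}

\begin{thm}\label{switch}
For every system there is a finite $N_*$ such that every orbit, for every right-hand side and every starting point, has at most $N_*$ switches.
\end{thm}

In particular, alternating projections between two polyhedra always end up as alternating projections between two fixed affine subspaces.

Theorem \ref{switch} also covers the projected gradient method for $\frac12\|Ax-b\|^2$ over a polyhedron $M$, with a constant step $\alpha\le\|A\|^{-2}$. To see this, take $M_1=M\times\{0\}$ and
$$M_2=\{(x,y):\sqrt\alpha(Ax-b)+(I-\alpha AA^T)^{1/2}y=0\}.$$
These equations have orthonormal rows, so the first block of $P_{M_2}(x,0)$ is $x-\alpha A^T(Ax-b)$. For nonnegative least squares, for example, the number of support changes is bounded independently of $b$ and of the starting point.

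\begin{thm}\label{smooth}
Let $\hB$ be any $D\times d$ matrix with orthonormal columns.
\begin{enumerate}
\item[(i)] The lift is Lipschitz on $\Z$. For every $f\in C^2(\X)$ and every $0<s<3/2$, we have $\hat g\in H^s(\Z)$.
\item[(ii)] Suppose $\hB\Z\not\subset\X$. Then there are an interior point $z^\circ$ of $\Z$ with $\hB z^\circ\in\X$, and a nonzero $w\in\ker\hB^T$, such that $\hat g\notin H^{3/2}(\Z)$ for every $f\in C^2(\X)$ with $w^T\nabla f(\hB z^\circ)\neq0$.
\end{enumerate}
\end{thm}

If $\hB\Z\subset\X$, then $x_z=\hB z$ and no projection is ever needed. In every other case we obtain an exact threshold.

\begin{cor}\label{rkhs}
Suppose $\hB\Z\not\subset\X$, and let $f(x)=g(B^Tx)$ with $g\in C^2(\R^d)$. For a Mat\'ern kernel with $2\nu+d<3$, the function $\hat g$ lies in the RKHS for all $g$ and $B$. For a Mat\'ern kernel with $2\nu+d\ge3$, or the squared exponential kernel, and for any $g$ with $\nabla g(z^\circ)\ne0$, there are $B$ with arbitrarily small $\Delta$ for which $\hat g$ is not in the RKHS.
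\end{cor}

Thus RKHS membership is guaranteed on the box only for $d=1$ with $\nu<1$, and for $d=2$ with $\nu<1/2$. In the remaining cases the algorithm may still perform well, but an analysis of it has to allow for a misspecified model.

\subsection{Proof of the main theorems}

The proof of Theorem \ref{switch} uses four lemmas, which are proved in Appendix A. Their constants depend only on the system, unless stated otherwise.

\begin{lem}\label{lip}
There is $L$ such that any two orbits, with right-hand sides $c$ and $c'$, satisfy for all $k$
$$\|u_k-u_k'\|+\|v_k-v_k'\|\le L(\|u_0-u_0'\|+\|c-c'\|).$$
\end{lem}

\begin{lem}\label{conic}
If $c=0$, then either $u_k=0$ for all $k\ge2$, or no $u_k$ vanishes and
$$\sum_{k\ge0}\Big\|\frac{u_{k+1}}{\|u_{k+1}\|}-\frac{u_k}{\|u_k\|}\Big\|\le C .$$
\end{lem}

\begin{lem}\label{self}
Let $\eta,\Lambda>0$. If $\|u_k\|\le\Lambda$ for all $k\ge k_0$, then these steps can be divided into at most $C(n,\Lambda,\eta)$ intervals, on each of which the points $u_k$ have diameter at most $\eta$.
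\end{lem}

For the last lemma, let $S_i=\{a_j:j\in E_i\}^\perp$ and consider the following conditions.

\medskip
\noindent (R1) For $i=1,2$ and $j\in J_i$, we have $a_j\in S_i$.

\smallskip
\noindent (R2) No nonzero subspace that is invariant under both $P_{S_1}$ and $P_{S_2}$ is orthogonal to all the $a_j$ with $j\in J_1\cup J_2$.

\smallskip
\noindent (R3) We have $u_0\in M_1(c)$, and $c$ is orthogonal to $(a_j^Tx)_j$ for every $x\in\R^n$, where $j$ runs over all indices.

\begin{lem}\label{freeze}
Suppose the system has at least one inequality and satisfies (R1) and (R2). There is $\eta>0$ with the following property. If an orbit satisfies (R3), and the directions $\zeta_k$ are defined and have diameter at most $\eta$ on an interval $T$ of steps, then some inequality is frozen on $T\setminus\{\min T\}$.
\end{lem}

\medskip
{\sc Proof of Theorem \ref{switch}.}
We use induction on the number of inequalities. If there are none, there are no switches. Discarding the first step loses at most one switch, so assume $u_0\in M_1(c)$.

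We first arrange (R1)--(R3) without changing any pattern. For $j\in J_i$, the component of $a_j$ orthogonal to $S_i$ contributes a constant on the solution set of the equations $E_i$. Absorbing this constant into $c_j$ gives (R1). Next let $U$ be the largest subspace that is invariant under both $P_{S_i}$ and orthogonal to all the inequality normals. Then $S_i=(S_i\cap U)\oplus(S_i\cap U^\perp)$. Hence $M_i(c)$ is the product of an affine subspace of $U$ and a polyhedron in $U^\perp$ that carries all the inequalities. The projections act on the two factors separately, and keeping only the second gives (R2). The new system depends only on the old one. Finally, a translation by $x$ adds $(a_j^Tx)_j$ to $c$, so a suitable translation gives (R3).

If $c=0$ and the orbit vanishes from step 2 on, there is nothing to prove. Otherwise all $\zeta_k$ are defined. Take $\eta$ from Lemma \ref{freeze}. We claim that the steps can be divided into at most $C_0$ intervals on which $\zeta_k$ has diameter at most $\eta$, with $C_0$ independent of the orbit.

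For $c=0$ this follows from Lemma \ref{conic}. For $c\ne0$, rescale so that $\|c\|=1$, and let $\tilde u_k$ be the orbit with the same starting point and right-hand side $0$. Lemma \ref{lip} gives $\|u_k-\tilde u_k\|\le L$ for all $k$. Put $\Lambda=8(L+1)/\eta$. Since $\|\tilde u_k\|$ is nonincreasing, the steps with $\|\tilde u_k\|\ge\Lambda$ form an initial interval, possibly empty or infinite. On it,
$$\Big\|\zeta_k-\frac{(\tilde u_k,0)}{\|\tilde u_k\|}\Big\|\le\frac{2(L+1)}{\Lambda}=\frac\eta4 .$$
By Lemma \ref{conic}, this interval splits into boundedly many intervals on which $\tilde u_k/\|\tilde u_k\|$ has diameter at most $\eta/2$. At all later steps $\|u_k\|\le\Lambda+L$. There Lemma \ref{self} applies, and the map $u\mapsto(u,c)/\|(u,c)\|$ is nonexpansive. This proves the claim.

Split off the first step of each interval. By Lemma \ref{freeze}, we obtain at most $2C_0$ intervals, each with a frozen inequality. If that inequality is always tight on the interval, turn it into an equation. If it is never tight, delete it. By (\ref{kkt}), this changes none of the projections within the interval. So on the interval we have a piece of an orbit of one of finitely many systems with fewer inequalities. If $N'$ bounds the switches of these systems, our orbit has at most $2C_0(N'+1)$ switches.
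\wbox

\bigskip
{\sc Proof of Theorem \ref{smooth}.}
(i) By Lemma \ref{lip}, the maps $z\mapsto v_k(z)$ are Lipschitz with a constant independent of $k$. Hence so is their limit.

Let $h_k(z)=f(v_k(z))$. By Theorem \ref{switch}, at most $m_k=C(k+1)^{N_*}$ pattern sequences $(\sigma_0,\dots,\sigma_k)$ occur. They divide $\Z$ into at most $m_k$ convex cells, on each of which $v_k$ is affine. Therefore $\nabla h_k$ is bounded, and is Lipschitz in the interior of each cell, with constants independent of $k$.

For a convex set $A\subset\Z$ and $y\in\R^d$, the set $\{z\in A:z+y\notin A\}$ meets each line parallel to $y$ in length at most $\|y\|$. Its volume is thus at most $C\|y\|$. Summing over the cells gives
$$\int_{\Z\cap(\Z-y)}\|\nabla h_k(z+y)-\nabla h_k(z)\|^2dz\le C(\|y\|^2+m_k\|y\|).$$
Choose $\theta\in(0,1/2)$ with $s'=1+\theta>s$. Since $\|y\|^{1-d-2\theta}$ is locally integrable, (\ref{gag}) gives $\|h_k\|_{H^{s'}}^2\le Cm_k$. By (\ref{rate}) and (\ref{interp}),
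$$\|h_{k+1}-h_k\|_{H^s}\le C(k+2)^{N_*/2}\exp\{-k(1-s/s')/(2H^2)\}.$$
The right side is summable, so $h_k$ converges in $H^s(\Z)$. Its uniform limit is $\hat g$.

(ii) The polytope $\mathcal I=\{z:\hB z\in\X\}$ is a proper subset of $\Z$ and has $0$ in its interior. Hence some interior point $z^\circ$ of $\Z$ lies in the relative interior of a facet of $\mathcal I$. Let $b^Tz=1$ be the hyperplane of this facet, and let $b_j^T$ be the rows of $\hB$. Put $J=\{j:|b_j^Tz^\circ|=1\}$. Define $\epsilon\in\R^D$ by $\epsilon_j=b_j^Tz^\circ$ for $j\in J$, and $\epsilon_j=0$ otherwise. The supporting hyperplane of $\mathcal I$ at $z^\circ$ is unique, so $\epsilon_jb_j=b$ for all $j\in J$.

Let $w=Q\epsilon$. If $w=0$, then $\epsilon=\hB\lambda$ for some $\lambda\ne0$. As $\hB z^\circ$ maximizes $\epsilon^Tx$ over $\X$, the interior point $z^\circ$ would maximize $\lambda^Tz$ over $\Z$, which is impossible. So $w\ne0$. For $j\in J$ we have $\epsilon_jw_j=\kappa:=1-|J|\,\|b\|^2$, and $\|w\|^2=\epsilon^Tw=|J|\kappa$. Thus $0<\kappa<1$.

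Let $z$ be near $z^\circ$ and put $t=(b^Tz-1)^+$. Since $u_{k+1}=u_k-Q(u_k-v_k)$, induction gives
$$u_k=\hB z-t\kappa^{-1}\{1-(1-\kappa)^k\}w,\qquad u_k-v_k=t(1-\kappa)^k\epsilon ,$$
the coordinates outside $J$ remaining in $(-1,1)$. Hence near $z^\circ$,
$$x_z=\hB z-\kappa^{-1}(b^Tz-1)^+w .$$
The two one-sided limits of $\nabla\hat g$ at $z^\circ$ differ by $\kappa^{-1}\{w^T\nabla f(\hB z^\circ)\}b\neq0$. So $\|\nabla\hat g(z)-\nabla\hat g(z')\|$ is bounded below when $z$ and $z'$ lie in opposite halves of a small ball around $z^\circ$. The integral of $\|z-z'\|^{-d-1}$ over such pairs diverges, and (\ref{gag}) is infinite for $\theta=1/2$.
\wbox

\bigskip
{\sc Proof of Corollary \ref{rkhs}.}
The first statement is Theorem \ref{smooth}(i) with $s=\nu+d/2$. For the second, let $\lambda=\nabla g(z^\circ)/\|\nabla g(z^\circ)\|$ and
$$B=\hB+\{(\cos\alpha-1)\hB\lambda+(\sin\alpha)\,w/\|w\|\}\lambda^T .$$
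Then $B^TB=I_d$ and $\Delta=|\sin\alpha|$. Moreover,
$$w^T\nabla f(\hB z^\circ)=\|w\|(\sin\alpha)\,\lambda^T\nabla g(B^T\hB z^\circ),$$
which is nonzero for small $\alpha\ne0$. Theorem \ref{smooth}(ii) applies.
\wbox

\section{Extension}

The constants of Section 5 come from compactness arguments and depend on $\hB$. We do not know whether $N_*$ can be bounded in terms of $D$ alone. Since $\hB$ is an estimate that the user does not control, it is natural to ask how much continuity holds uniformly over all $\hB$. This question has a sharp answer.

Fix a margin $\delta$ from the boundary of $\Z$ and define
$$\omega(\tau)=\sup\big\{D^{-1/2}\|x_z-x_{z'}\|:\ z,z'\in(1-\delta)\Z,\ \|z-z'\|\le\tau\delta\big\},$$
where the supremum also runs over all $d$ and all $D\times d$ matrices $\hB$ with orthonormal columns. Define $\omega_\gamma$ in the same way for the nearest-point lift $\gamma$.

\begin{thm}\label{modulus}
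There is an absolute constant $\tau_0>0$ such that for all $D\ge4$, $0<\delta\le1/100$ and $0<\tau\le\tau_0$,
$$\omega(\tau)\asymp\tau\sqrt{\log(1/\tau)},\qquad \omega_\gamma(\tau)\asymp\sqrt\tau .$$
Both lower bounds are attained with $d=2$.
\end{thm}

The proof is in Appendix B. In this worst-case sense, alternating projections give a much more stable lift than the exact solution of the quadratic program defining $\gamma$.

\section{Examples}

\subsection{A lift without directional derivatives}

Let $D=7$, $d=2$, $m=(5,-2,-3)^T$ and $\one=(1,1,1)^T$. Let $\hB$ have columns $(2,2,2,1,1,1,1)^T/4$ and $(m^T,0,0,0,0)^T/\sqrt{38}$. Put $x^\circ=(1,1,1,\frac12,\frac12,\frac12,\frac12)^T$, and parametrize $z$ by
$$\hB z(a,t)=(1+a)x^\circ+t(m^T,0,0,0,0)^T .$$
Moving $x^\circ$ slightly along $(-2,-2,-2,3,3,3,3)^T\in\ker\hB^T$ takes it into the open cube, so $z(0,0)$ is interior to $\Z$. We show that for every small $a>0$, the lift has no right derivative in $t$ at $z(a,0)$.

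For small $(a,t)$, Lemma \ref{lip} keeps the orbit near $x^\circ$. Only the upper bounds of the first three coordinates can then be violated. Writing these coordinates of $u_k$ as $\one+y_k$, we have
$$y_0=a\one+tm,\qquad y_{k+1}=y_k-Gy_k^+,\qquad G=I_3-\tfrac14\one\one^T-\tfrac1{38}mm^T .$$
This recursion is positively homogeneous, so its limit $\Psi(a,t)$ exists for all $(a,t)$ and is positively homogeneous. Since $G\one=\frac14\one$ and $Gm=0$, we have $\Psi(a,0)=0$ for $a>0$, and
$$\Psi(a,1)=\Psi(3a/4,1)\quad\text{for }a\ge3 .$$
The difference quotient in question is $\Psi(a,t)/t=\Psi(a/t,1)$. If it converged as $t\downarrow0$, then $\Psi(\cdot,1)$ would be constant on $[9/4,\infty)$.

However, for $t=1$ and $a$ near $9/4$,
$$y_1=(0,0,a-3)^T+\tfrac{2a+3}{4}\one+\tfrac{3a+29}{38}m ,$$
which equals $(1000,-1,-258)^T/152$ at $a=9/4$. The first column of $G$ is $(7,1,11)^T/76$, so the signs $(+,-,-)$ persist at all later steps. Hence $\Psi(a,1)=y_1-\frac17(y_1)_1(7,1,11)^T$. Its derivative in $a$ is $(0,3,-2)^T/14\ne0$, which proves the assertion. In particular, this lift does not have finitely many affine pieces.

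\subsection{Three polyhedra}

In $\R^3$, let $K=\{(x_1,0,x_3):x_3\ge|x_1|\}$. Let $\ell_1$ and $\ell_2$ be the lines through the origin in the plane $x_3=0$, at angles $60^\circ$ and $120^\circ$ from the first axis. We have $P_K(a,b,0)=(a/2,0,|a|/2)$, and $P_{\ell_2}P_{\ell_1}P_K(a,b,0)$ has first coordinate $-a/16$. Starting from $(1,0,0)$, cyclic projections therefore alternate forever between the two edges of $K$. Theorem \ref{switch} does not extend to three sets.

\appendix

\section{Proof of the supporting lemmas in Section 5}

{\sc Proof of Lemma \ref{lip}.}
We first prove a form of Meshulam's theorem. Let $\mathcal F$ be a finite family of projectors, and let $F$ be the intersection of their ranges. Each member fixes $F$ and preserves $F^\perp$. We claim that there are $q<1$ and $C$ such that:
\begin{enumerate}
\item[(a)] every product of members of $\mathcal F$ in which all members occur has norm at most $q$ on $F^\perp$;
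\item[(b)] if $w_0=0$ and $w_{m+1}=\Pi_mw_m+h_m$, with $\Pi_m\in\mathcal F$, $\Pi_mh_m=0$ and $\|h_m\|\le1$, then $\|w_m\|\le C$ for all $m$.
\end{enumerate}
Both are trivial for the empty family, with $F=\R^n$. We use induction on $|\mathcal F|$.

For (a), it suffices to treat products $\Pi A$ in which $A$ uses exactly the members of $\mathcal F\setminus\{\Pi\}$. Let $F'$ be the intersection of the ranges of those members. By induction, $A$ is the identity on $F'$ and contracts $F'^\perp$ by a uniform factor. Suppose $\|\Pi A_lx_l\|\to1$ for such products and unit vectors $x_l\in F^\perp$ converging to $x$. Then $x\in F'$ and $A_lx_l\to x$. Hence $\|\Pi x\|=1$ and $x\in F$, a contradiction.

For (b), note that all $w_m$ lie in $F^\perp$. Cut the steps into successive shortest blocks containing every member of $\mathcal F$. Let $C'$ be the largest constant in (b) for a proper subfamily. A complete block maps $w$ to a vector of norm at most $q\|w\|+C'+1$, and an incomplete block maps it to a vector of norm at most $\|w\|+C'$. So (b) holds with $C=(C'+1)/(1-q)+C'$.

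Now join $(u_0,c)$ to $(u_0',c')$ by a segment parametrized by $[0,1]$, and fix $k$. By (P1) and (P2), the iterates up to $v_k$ are continuous along the segment, and their tight sets are constant on each of finitely many subintervals. Inside a subinterval, each projection transforms the derivative of the iterate by $w\mapsto\Pi_Iw+G_I(c'-c)$. By (b) and linearity, all these derivatives have norm at most $\|u_0'-u_0\|+C\|c'-c\|$. Integrating over $[0,1]$ completes the proof.
\wbox

\bigskip
{\sc Proof of Lemma \ref{conic}.}
Both polyhedra are cones. Write $x_0,x_1,x_2,\dots$ for $u_1,v_1,u_2,\dots$. If $x_1=0$, the first alternative holds, so suppose $x_1\neq0$. By (P2), each $x_{m+1}$ is the image of $x_m$ under a member of a fixed finite family of projectors.

We first bound $\rho_m=\|x_{m+1}\|/\|x_m\|$ from below. Let $m\ge1$, and let $K$ be the cone onto which $x_m$ is projected. Then $x_{m-1}\in K$, so $x_m\in\Pi K$ for one of our projectors $\Pi$. If $x\in K$ and $\Pi x\ne0$, then $\langle\Pi x,x\rangle>0$, and therefore $P_K\Pi x\neq0$. The cone $\Pi K$ is polyhedral and hence closed. By compactness there is $\rho_*>0$ such that $\|P_Ky\|\ge\rho_*\|y\|$ for $y\in\Pi K$, for all of the finitely many pairs $(\Pi,K)$. Thus no $x_m$ vanishes, and $\rho_*\le\rho_m\le1$ for $m\ge1$.

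Put $y_m=x_m/\|x_m\|$ and $\delta_m=\|y_{m+2}-y_m\|$. Then $\rho_m=\langle y_m,y_{m+1}\rangle$. The vector $y_{m+1}-\rho_{m+1}y_{m+2}$ lies in the polar of the cone containing $y_m$, so
$$\rho_m\le\rho_{m+1}\langle y_{m+2},y_m\rangle=\rho_{m+1}(1-\delta_m^2/2).$$
With $R_m=\rho_m^2$, this gives
\begin{equation}\label{ascent}
R_{m+1}-R_m\ge\rho_*^2\delta_m^2/2 .
\end{equation}

Let $\Sigma$ consist of $0$, $1$ and all eigenvalues of the matrices $\Pi\Pi'\Pi$ formed from our projectors. This is a finite subset of $[0,1]$. Let $y=y_{m+1}$, and choose $\Pi,\Pi'$ with $\Pi y_m=\rho_my$ and $\Pi'y=\rho_{m+1}y_{m+2}$. The symmetric matrix $A=\Pi\Pi'\Pi$ satisfies
$$y^TAy=R_{m+1},\qquad Ay=\rho_{m+1}\rho_my+\rho_{m+1}\Pi(y_{m+2}-y_m).$$
So $Ay$ is within $\delta_m$ of the line through $y$, that is, $\|Ay\|^2-R_{m+1}^2\le\delta_m^2$. Let $\mu<\mu'$ be consecutive points of $\Sigma$ with $R_{m+1}\in[\mu,\mu']$. The matrix $(A-\mu I)(A-\mu'I)$ is positive semidefinite. Evaluating its quadratic form at $y$ gives Temple's inequality
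$$(R_{m+1}-\mu)(\mu'-R_{m+1})\le\|Ay\|^2-R_{m+1}^2 .$$
One of the factors on the left is at least half the smallest gap of $\Sigma$. Together with (\ref{ascent}), this yields
$$\dist(R_{m+1},\Sigma)\le C\delta_m^2\le C_1(R_{m+1}-R_m).$$

For $l\ge0$, consider the $m$ with $2^{-l-1}<R_{m+1}-R_m\le2^{-l}$. Their values $R_{m+1}$ are $2^{-l-1}$-separated and lie within $C_12^{-l}$ of $\Sigma$. There are thus at most $|\Sigma|(4C_1+1)$ of them. Summing (\ref{ascent}) over these groups gives $\sum_m\delta_m\le C\sum_l2^{-l/2}$. The move from $u_0$ to $u_1$ adds at most $2$.
\wbox

\bigskip
{\sc Proof of Lemma \ref{self}.}
Write $M_i=M_i(c)$ and $e(x)=\dist(x,M_2)$. Let $w\in M_1$ and $w'=P_{M_2}w$. By (\ref{proj}),
\begin{align*}
\|u_k-w\|^2&\ge\|v_k-w\|^2+\|u_k-v_k\|^2+2\langle u_k-v_k,w'-w\rangle\\
&\ge\|v_k-w\|^2-e(w)^2\\
&\ge\|u_{k+1}-w\|^2+e(u_{k+1})^2-e(w)^2 .
\end{align*}
For $m\ge1$ we have $e(u_{m+1})\le\|u_{m+1}-v_m\|\le e(u_m)$. Taking $w=u_m$ shows that $\|u_k-u_m\|$ is nonincreasing in $k$ for $k\le m$.

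Starting from $k_0$, let $k_{l+1}$ be the first step after $k_l$ with $\|u_{k_{l+1}}-u_{k_l}\|>\eta/2$, if there is one. For $l<l'$,
$$\eta/2<\|u_{k_l}-u_{k_{l'}}\|+\|u_{k_{l+1}}-u_{k_{l'}}\|\le2\|u_{k_l}-u_{k_{l'}}\| .$$
The points $u_{k_l}$ are therefore $\eta/4$-separated in a ball of radius $\Lambda$, and there are at most $(1+8\Lambda/\eta)^n$ of them. The intervals beginning at the $k_l$ have the required property.
\wbox

\bigskip
{\sc Proof of Lemma \ref{freeze}.}
Suppose not. Then there are orbits indexed by $l$, with right-hand sides $c^l$ and intervals $T_l$, such that the diameter of the directions on $T_l$ tends to zero and no inequality is frozen on $T_l'=T_l\setminus\{\min T_l\}$. Along a subsequence, all these directions converge to one unit vector $(u,c)$, which inherits (R3). Put $v=P_{M_2(c)}u$ and $u'=P_{M_1(c)}v$. By (P1), uniformly over $k\in T_l$,
\begin{equation}\label{limit}
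(u_k,v_k,u_{k+1},c^l)/\|(u_k,c^l)\|\to(u,v,u',c).
\end{equation}
Each $T_l$ contains two consecutive steps, so
\begin{equation}\label{eigen}
(u',c)=\rho\,(u,c)\quad\text{for some }\rho\ge0 .
\end{equation}
Every inequality is tight at some step of each $T_l'$. Hence all inequalities in $J_1$ are tight at $u$, and all those in $J_2$ are tight at $v$.

We next show that $\xi=P_{S_2}(u-v)$ vanishes. If $J_2=\emptyset$, this is (\ref{kkt}). Otherwise, for each $j\in J_2$ choose a step of $T_l'$ at which $j$ is not tight. Let $v^{l,j}$ be the point $v_k$ at this step, and let $I_j\subset J_2$ be its tight set. Passing to a subsequence, we may assume that $I_j$ does not depend on $l$. By (\ref{kkt}) and (R1), $P_{S_2}(u_k-v_k)$ lies in the closed cone $\cone\{a_i:i\in I_j\}$. By (\ref{limit}), so does $\xi$, for every $j$.

Fix $l$. It follows that each $v^{l,j}$ maximizes $\xi^Tx$ over $M_2(c^l)$. For one $j$, write $\xi=\sum_{i\in I_j}\lambda_ia_i$ with $\lambda_i\ge0$. If $\lambda_i>0$, then inequality $i$ is tight at every maximizer. But it is not tight at the maximizer $v^{l,i}$. Hence $\xi=0$.

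The same argument applies to the projections $u_k=P_{M_1(c^l)}v_{k-1}$ with $k\in T_l'$, because $k-1\in T_l$. We conclude that
\begin{equation}\label{orth}
u-v\perp S_2,\qquad v-u'\perp S_1 .
\end{equation}

We claim that $c=0$. If $\rho\ne1$, this follows from (\ref{eigen}). If $\rho=1$, then $u-v\in(S_1+S_2)^\perp$, and this subspace is zero by (R1) and (R2). So $u=v$ and $c=(a_j^Tu)_j$, and (R3) gives $c=0$.

Thus $\|u\|=1$, $u\in S_1$ and $v\in S_2$, and (\ref{orth}) reads $P_{S_2}u=v$, $P_{S_1}v=\rho u$. The span of $u$ and $v$ is therefore invariant under both projectors. For $j\in J_1$, we have $a_j^Tu=0$ and, by (R1), $a_j^Tv=\rho\,a_j^Tu=0$. For $j\in J_2$, we have $a_j^Tu=a_j^Tv=0$. This contradicts (R2).
\wbox

\section{Proof of the theorem in Section 6}

{\sc Proof of Theorem \ref{modulus}.}
Put $H=\sqrt D/\delta$ and $t=\tau\delta$.

\medskip
\emph{Upper bounds.}
Let $z\in(1-\delta)\Z$ and choose $x^*\in\Y_z\cap(1-\delta)\X$. If $u\in\Y_z$ and $e=\dist(u,\X)$, then $(\delta u+ex^*)/(\delta+e)\in\X\cap\Y_z$. Hence
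\begin{equation}\label{slater}
\dist(u,\X\cap\Y_z)\le\delta^{-1}\|u-x^*\|\dist(u,\X).
\end{equation}
Since $\|u_k-x^*\|\le\|u_0-x^*\|\le\sqrt D$, the bounds (\ref{hoff}) and (\ref{rate}) hold on $(1-\delta)\Z$ with our value of $H$.

Let $u_k'$ be the orbit of $z'\in(1-\delta)\Z$, where $\|z-z'\|\le t$. The two terms of $u_{k+1}$ in (\ref{ap}) lie in orthogonal subspaces, so
$$\|u_{k+1}-u_{k+1}'\|^2\le\|u_k-u_k'\|^2+t^2 .$$
Thus $\|u_k-u_k'\|\le t\sqrt{k+1}$. Taking $k=\lceil2H^2\log(1/\tau)\rceil$ in (\ref{rate}) gives
$$\|x_z-x_{z'}\|\le\sqrt D\,\tau\big\{\sqrt{2\log(1/\tau)+2}+4\big\}.$$

For the nearest-point lift, apply (\ref{slater}) to $u=P_{\Y_z}\gamma(z')$. It shows that $\gamma(z')$ is within $t+2\sqrt D\,\tau\le3\sqrt D\,\tau$ of $\X\cap\Y_z$. By (\ref{proj}), $\langle\gamma(z),\gamma(z)-\gamma(z')\rangle\le3D\tau$. Adding the same inequality with $z$ and $z'$ exchanged gives $\|\gamma(z)-\gamma(z')\|^2\le6D\tau$.

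\medskip
\emph{Lower bounds.}
Let $m=\lfloor(D-2)/2\rfloor\ge D/5$. Put $p=(1,1,0,\dots,0)^T/\sqrt2$ and $q=(1,-1,0,\dots,0)^T/\sqrt2$. Let $p'$ and $q'$ be the indicator vectors of two disjoint sets of $m$ further coordinates, divided by $\sqrt m$. Define
$$\hB=(p\cos\alpha+p'\sin\alpha,\ \ q\cos\beta+q'\sin\beta),\qquad \alpha=\arctan(10\delta/\sqrt m),$$
where $\beta\in(0,\pi/4]$ will be chosen below. Let
$$x^\circ=\sqrt2\,p+\tfrac12\sqrt m\,p',\qquad z=\hB^Tx^\circ,\qquad z'=z+(0,t)^T .$$
The point $x^\circ+2\sqrt2\,\delta(p'\cot\alpha-p)$ lies in $\Y_z$, and adding $(t/\cos\beta)q$ gives a point of $\Y_{z'}$. Both lie in $(1-\delta)\X$, so $z,z'\in(1-\delta)\Z$.

Consider the orbit of $z'$. We have $p^Tu_0=\sqrt2+e_0$, where
$$e_0=(5\delta-\sqrt2\tan^2\alpha)\cos^2\alpha\in[3\delta,5\delta].$$
As long as the first two coordinates are at least $1$ and the others lie in $[-1,1]$, clipping sets the $p$-component to $\sqrt2$ and the $q$-component to $0$. The iteration then separates into alternating projections between two lines in each of the planes spanned by $p,p'$ and by $q,q'$. This gives
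\begin{equation}\label{explicit}
\begin{aligned}
p^Tu_k&=\sqrt2+e_0\cos^{2k}\alpha,& 0&\le p'^Tu_k\le\tfrac12\sqrt m,\\
q^Tu_k&=t\cos^{2k+1}\beta,& q'^Tu_k&=t(1-\cos^{2k+2}\beta)/\sin\beta .
\end{aligned}
\end{equation}
Let $K$ be the first $k$ with $e_0\cos^{2k}\alpha<t$. Then $K\asymp H^2\log(1/\tau)$. Choose $\sin^2\beta=1/K$. For $\tau_0$ small enough, $K\ge2$ and $t\sqrt K\le\sqrt m$. The conditions on the coordinates then hold for all $k<K$, so (\ref{explicit}) holds for all $k\le K$.

At step $K$ we have $q'^Tu_K\ge t\sqrt K/2$ and $\dist(u_K,\X)\le\sqrt2\,t$. By (\ref{hoff}) and (\ref{rate}), $\|u_K-x_{z'}\|\le3Ht$. For the orbit of $z$, the formulas (\ref{explicit}) hold with $t=0$ for all $k$, so $q'^Tx_z=0$. Therefore
$$\|x_z-x_{z'}\|\ge t(\sqrt K/2-3H)\asymp\sqrt D\,\tau\sqrt{\log(1/\tau)}$$
when $\tau_0$ is small enough.

For the nearest-point lift, choose instead $\sin\beta=10\delta\sqrt{\tau/m}$. Then $x'=x^\circ+\frac1{10}\sqrt{m\tau}\,q'$ lies in $\Y_{z'}$. Let $\lambda_1=\sqrt m/(2\sin\alpha)$ and $\lambda_2=m/(100\delta)$. The first two coordinates of $\hB\lambda$ are at least
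$$\frac1{\sqrt2}\Big(\frac{m}{20\delta}-\frac{m}{100\delta}\Big)>1,$$
and its other coordinates agree with those of $x'$. So $x'=P_\X(\hB\lambda)$. On $\Y_{z'}$, the functions $\|x-\hB\lambda\|^2$ and $\|x\|^2$ differ by a constant, and hence $x'=\gamma(z')$. The same argument with $\lambda_2=0$ gives $x^\circ=\gamma(z)$. Thus $\|\gamma(z)-\gamma(z')\|=\sqrt{m\tau}/10\asymp\sqrt{D\tau}$.
\wbox

\begin{thebibliography}{99}

\bibitem[Absil et~al.(2005)]{AMA05}
Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 531--547.

\bibitem[Bauschke and Tung(2026)]{BT26}
Bauschke, H. H. and Tung, T. T. (2026). Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces. arXiv:2602.00544.

\bibitem[Binois et~al.(2020)]{BGR20}
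Binois, M., Ginsbourger, D. and Roustant, O. (2020). On the choice of the low-dimensional domain for global optimization via random embeddings. \emph{J. Global Optim.} 76, 69--90.

\bibitem[B\"ohm and Daniilidis(2022)]{BD22}
B\"ohm, A. and Daniilidis, A. (2022). Ubiquitous algorithms in convex optimization generate self-contracted sequences. \emph{J. Convex Anal.} 29, 119--128.

\bibitem[Bull(2011)]{Bull11}
Bull, A. D. (2011). Convergence rates of efficient global optimization algorithms. \emph{J. Mach. Learn. Res.} 12, 2879--2904.

\bibitem[Bungert and Burger(2020)]{BB20}
Bungert, L. and Burger, M. (2020). Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. \emph{J. Evol. Equ.} 20, 1061--1092.

\bibitem[Burago et~al.(1998)]{BFK98}
Burago, D., Ferleger, S. and Kononenko, A. (1998). Uniform estimates on the number of collisions in semi-dispersing billiards. \emph{Ann. of Math.} 147, 695--708.

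\bibitem[Burke and Mor\'e(1988)]{BM88}
Burke, J. V. and Mor\'e, J. J. (1988). On the identification of active constraints. \emph{SIAM J. Numer. Anal.} 25, 1197--1211.

\bibitem[Calamai and Mor\'e(1987)]{CM87}
Calamai, P. H. and Mor\'e, J. J. (1987). Projected gradient methods for linearly constrained problems. \emph{Math. Program.} 39, 93--116.

\bibitem[Camlibel et~al.(2006)]{CPS06}
Camlibel, M. K., Pang, J.-S. and Shen, J. (2006). Conewise linear systems: non-Zenoness and observability. \emph{SIAM J. Control Optim.} 45, 1769--1800.

\bibitem[Cheney and Goldstein(1959)]{CG59}
Cheney, W. and Goldstein, A. A. (1959). Proximity maps for convex sets. \emph{Proc. Amer. Math. Soc.} 10, 448--450.

\bibitem[Daniel(1974)]{Dan74}
Daniel, J. W. (1974). The continuity of metric projections as functions of the data. \emph{J. Approx. Theory} 12, 234--239.

\bibitem[Fadili et~al.(2018)]{FMP18}
Fadili, J., Malick, J. and Peyr\'e, G. (2018). Sensitivity analysis for mirror-stratifiable convex functions. \emph{SIAM J. Optim.} 28, 2975--3000.

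\bibitem[Hoffman(1952)]{Hof52}
Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.

\bibitem[Hu et~al.(2024)]{HLC24}
Hu, S., Li, J. and Cai, Z. (2024). An adaptive dimension reduction estimation method for high-dimensional Bayesian optimization. arXiv:2403.05425.

\bibitem[Letham et~al.(2020)]{LCRB20}
Letham, B., Calandra, R., Rai, A. and Bakshy, E. (2020). Re-examining linear embeddings for high-dimensional Bayesian optimization. \emph{Advances in Neural Information Processing Systems} 33.

\bibitem[McLean(2000)]{McL00}
McLean, W. (2000). \emph{Strongly Elliptic Systems and Boundary Integral Equations}. Cambridge University Press.

\bibitem[Meshulam(1996)]{Mes96}
Meshulam, R. (1996). On products of contractions. \emph{Discrete Math.} 154, 307--310.

\bibitem[Nutini et~al.(2019)]{NSH19}
Nutini, J., Schmidt, M. and Hare, W. (2019). ``Active-set complexity'' of proximal gradient: how long does it take to find the sparsity pattern? \emph{Optim. Lett.} 13, 645--655.

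\bibitem[Wang et~al.(2016)]{WHZMD16}
Wang, Z., Hutter, F., Zoghi, M., Matheson, D. and de Freitas, N. (2016). Bayesian optimization in a billion dimensions via random embeddings. \emph{J. Artif. Intell. Res.} 55, 361--387.

\bibitem[Wendland(2005)]{Wen05}
Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.

\end{thebibliography}

\end{document}
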